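\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\lex}{\mathrm{lex}}

\begin{document}

\title{Countable Poole Systems:\\ A Trichotomy for Antitonic Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaluzhny and Lehmann characterized the inference operations of the form
$\cC(X)=\Cn(X,\cS(X))$ with $\cS$ antitonic. They asked whether circumscription
in an infinite language has the compactness property that this form requires.
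We determine, in countable classical languages, how many operations of this
form must be intersected to obtain a given default logic. For the skeptical
operation of any Poole system without constraints or priorities, the number is
$1$, $\aleph_0$ or the dominating number $\dd$, and a topological criterion
tells which. The lower bounds hold for arbitrary antitonic operators. The upper
bounds are attained by cumulative operations that preserve consistency. We then
treat parallel circumscription without a background theory. In the
propositional case we compute the number for every policy: it is $\dd$ exactly
when infinitely many atoms are minimized and at least one varies. In
first-order logic with equality, circumscription of at least one predicate is
never compact and never deductive. Over countable models, and for a finite
signature of predicates of positive arity, its number is $\aleph_0$ if all
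minimized and fixed predicates are unary, and $\dd$ otherwise.
\end{abstract}

\section{Introduction}

Much of default reasoning proceeds in two steps. The facts $X$ select some
assumptions $\cS(X)$, and the conclusions are the logical consequences of facts
and assumptions together. Kaluzhny and Lehmann~\cite{KL} asked when $\cS$ can
be chosen \emph{antitonic}, so that $X\subseteq Y$ implies
$\cS(Y)\subseteq\cS(X)$ and new facts can only withdraw assumptions. They found
an exact answer, in terms of deductivity and a form of compactness, and tested
the known formalisms against it. Finite Poole systems~\cite{Poole} without
constraints pass the test, by results of~\cite{FL}. So does
circumscription~\cite{McCarthy} in a logically finite language. They left open
the compactness of circumscription in infinite languages.

Infinite sets of defaults arise at once in practice: ``birds fly'' has
infinitely many instances if there are infinitely many names. A set of defaults
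usually has several extensions, and a skeptical reasoner keeps what they have
in common. We allow a representation the same freedom, and consider equations
\begin{equation}\label{eq:rep}
\cC(X)=\bigcap_{i\in I}\Cn(X,\cS_i(X))\qquad\text{for all }X,
\end{equation}
where every $\cS_i$ is antitonic. Let $\nu(\cC)$ be the least number of
operators needed. The operations of~\cite{KL} are those with $\nu(\cC)=1$. We
shall see that $\nu(\cC)$ exists for every operation defined by minimal models.

Our main result, Theorem~\ref{th:main}, determines $\nu$ for every Poole system
without constraints or priorities in a countable classical language. Only three
values occur: $1$, $\aleph_0$, and the \emph{dominating number} $\dd$. This is
the least size of a set of functions from $\N$ to $\N$ such that every such
function is pointwise below a member of the set. One has
$\aleph_1\le\dd\le2^{\aleph_0}$, and ZFC does not decide whether either
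inequality is strict~\cite{Blass}. The third case is caused by ties, that is, by
distinct worlds that satisfy the same defaults. It is common: ``birds fly''
belongs to it. In Section~\ref{sec:circ} we answer the question of~\cite{KL}
for all policies of parallel circumscription in countable propositional and
first-order languages. We also compute $\nu$ for all propositional policies
and, over countable models, for all policies on finite relational signatures.

That compactness can fail for minimal models is not new. Papalaskari and
Weinstein~\cite{PW} showed it for minimal consequence in sentential logic.
Herre~\cite{Herre} proved that this operation has a weaker compactness property
and is determined by its finitary restriction. Schlechta~\cite{Sch92} showed
that preferential models need not be deductive on infinite sets of premises,
and general preferential operations are characterized in~\cite{Sch00,MR}. The
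elementary Theorem~\ref{th:pref} below is close to those characterizations. To
our knowledge, the number $\nu$ has not been studied, and infinite Poole systems
have not been classified in this way.

Two of our tools are borrowed. Recovering a choice function from several
orders goes back, for finite sets, to~\cite{AM}, and ordering defaults to
select extensions is the idea of~\cite{Brewka}. The lower bound uses a tree of
convergent sequences in the manner of Hurewicz~\cite{Hurewicz}. Such trees
produce a jump from $\aleph_0$ to $\dd$ in the work of Solecki~\cite{Solecki}
and of Carroy, Miller and Soukup~\cite{CMS} on decompositions of functions.

Throughout, $\cL$ is a countable language closed under the Boolean connectives,
and $\Cn$ is a compact Tarski consequence operation for which they behave
classically. Propositional and first-order consequence are examples, also
modulo a fixed background theory. We write $\Cn(X,Y)$ for $\Cn(X\cup Y)$. A
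\emph{world} is a maximal consistent set, and $W$ is the set of worlds. For
$X\subseteq\cL$ let $[X]$ be the set of worlds that include $X$. For
$K\subseteq W$ let $\Th(K)$ be the set of formulas common to the worlds of $K$.
The sets $[X]$ are the closed sets of a compact metrizable topology, which has
countably many clopen sets, and these form a basis. We have $\Cn(X)=\Th([X])$,
and $[\Th(K)]$ is the closure of $K$.

An \emph{inference operation} is a map $\cC:2^{\cL}\to2^{\cL}$ with
$X\subseteq\cC(X)=\Cn(\cC(X))=\cC(\Cn(X))$ for all $X$. It is
\begin{itemize}
\item \emph{deductive} if $Y\subseteq X$ implies
$\cC(X)\subseteq\Cn(X,\cC(Y))$;
\item \emph{compact} if for every $x\in\cC(X)$ there is a finite $A\subseteq X$
such that $x\in\cC(Y)$ whenever $A\subseteq Y\subseteq X$;
\item \emph{cumulative} if $Y\subseteq\cC(X)$ implies $\cC(X\cup Y)=\cC(X)$.
\end{itemize}
It \emph{preserves consistency} if $\cC(X)$ is consistent whenever $X$ is. We
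need the following case of~\cite[Theorem~1]{KL}.

\begin{lemma}\label{le:KL}
An inference operation has the form $\Cn(X,\cS(X))$ with $\cS$ antitonic iff it
is deductive and compact.
\end{lemma}

\section{Families of antitonic operators}

\begin{definition}
A nonempty family $(\cS_i)_{i\in I}$ of antitonic operators \emph{represents}
$\cC$ if Equation~\eqref{eq:rep} holds. The operations
$X\mapsto\Cn(X,\cS_i(X))$ are its \emph{components}. The least size of a family
that represents $\cC$, if there is one, is $\nu(\cC)$.
\end{definition}

It is convenient to work with sets of worlds. To an inference operation $\cC$
we attach the map $f(K)=[\cC(\Th(K))]$ on closed sets. Thus $f(K)\subseteq K$
and $\cC(X)=\Th(f([X]))$. A \emph{sieve} is a map $g$ from closed sets to
closed sets such that $K\subseteq K'$ implies $g(K')\subseteq g(K)$.

\begin{lemma}\label{le:sieve}
An inference operation $\cC$ is represented by a family indexed by
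$I\neq\emptyset$ iff there are sieves $g_i$, $i\in I$, such that
\begin{equation}\label{eq:dense}
\bigcup_{i\in I}\bigl(K\cap g_i(K)\bigr)\ \text{ is a dense subset of $f(K)$,
for every closed $K$.}
\end{equation}
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:rep} is $\Th(\bigcup_i([X]\cap[\cS_i(X)]))$, and
two sets of worlds have the same theory iff they have the same closure. Given
the operators, put $g_i(K)=[\cS_i(\Th(K))]$ and use~\eqref{eq:rep} for
$X=\Th(K)$. Given the sieves, put $\cS_i(X)=\Th(g_i([X]))$.
\end{proof}

A \emph{preferential structure} is a collection of states, each labelled by a
world, with a strict partial order $\prec$. No smoothness is assumed. A state
is \emph{minimal in} $K$ if its label is in $K$ and no smaller state has its
label in $K$. Let $\mu(K)$ be the set of labels of such states. The structure
\emph{defines} the inference operation $\cC(X)=\Th(\mu([X]))$, for which $f(K)$
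is the closure of $\mu(K)$.

\begin{theorem}\label{th:pref}
An inference operation $\cC$ is represented by some family iff it is defined by
a preferential structure. For such an operation the following are equivalent:
\begin{enumerate}
\item $\nu(\cC)=1$;
\item $\nu(\cC)$ is finite;
\item $\cC$ is compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a structure and a state $\sigma$ with label $u$, put $g_\sigma(K)=\{u\}$
if no state below $\sigma$ has its label in $K$, and $g_\sigma(K)=\emptyset$
otherwise. These sieves, together with the constantly empty one,
satisfy~\eqref{eq:dense}.

Conversely, let the $g_i$ satisfy~\eqref{eq:dense}. Take as states the triples
$(u,K,i)$ with $u\in K\cap g_i(K)$, labelled by $u$, and the pairs
$(w,n)\in W\times\N$, labelled by $w$. Put $(w,n')\prec(w,n)$ when $n'>n$, and
$(w,n)\prec(u,K,i)$ when $w\notin K$. No pair is ever minimal. The triple
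$(u,K,i)$ is minimal in a closed set $K'$ iff $u\in K'\subseteq K$, and then
$u\in g_i(K')$. Hence $\mu(K')=\bigcup_i(K'\cap g_i(K'))$, and the structure
defines $\cC$.

A finite union of sieves is a sieve, so 1 and 2 are equivalent. By
Lemma~\ref{le:KL}, 1 implies 3, and for the converse we need only show that a
compact $\cC$ satisfying~\eqref{eq:rep} is deductive. Let $Y\subseteq X$ and
$x\in\cC(X)$. There is a finite $A\subseteq X$ with $x\in\cC(Y\cup A)$. By
antitonicity, $x\in\Cn(Y,A,\cS_i(Y))$ for every $i$. Therefore
$\bigwedge A\to x$ is in $\cC(Y)$, and $x\in\Cn(X,\cC(Y))$.
\end{proof}

The next lemma is the source of the bound $\dd$. The letter $s$ ranges over
finite sequences of natural numbers, and $\xi$ over infinite ones. We write
$sk$ for $s$ followed by $k$, and $\xi|n$ for the first $n$ terms of $\xi$.

\begin{lemma}\label{le:tree}
Let $\cC$ be defined by a preferential structure. Suppose there are a clopen
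set $V$, worlds $a_s,m_s,z_\xi$ and closed sets $K_\xi$ such that:
\begin{enumerate}
\item[(a)] $m_s\notin f(\{a_s,m_s\})$ for every $s$;
\item[(b)] for every $s$ and every neighbourhood $U$ of $m_s$ there is a $j$
such that $z_\xi\in U$ whenever $\xi$ extends $sk$ for some $k>j$;
\item[(c)] for every $\xi$, the set $K_\xi$ contains all $a_{\xi|n}$ and
$m_{\xi|n}$, and $f(K_\xi)\cap V=\{z_\xi\}$.
\end{enumerate}
Then $\nu(\cC)\ge\dd$.
\end{lemma}

\begin{proof}
Let $(g_i)_{i\in I}$ satisfy~\eqref{eq:dense}. By (a), the closed set
$g_i(\{a_s,m_s\})$ omits $m_s$. Apply (b) to its complement and call the
resulting number $j_i(s)$. The sequences $\xi$ with $\xi(n)\le j_i(\xi|n)$ for
all $n$ are the branches of a finitely branching tree. So they all lie
pointwise below one function $h_i$.

Now take any $\xi$. By (c), $z_\xi$ is isolated in $f(K_\xi)$, so
$z_\xi\in g_i(K_\xi)$ for some $i$. As $g_i$ is a sieve,
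$z_\xi\in g_i(\{a_{\xi|n},m_{\xi|n}\})$ for every $n$. This forces
$\xi(n)\le j_i(\xi|n)$ for every $n$, and so $\xi\le h_i$. Hence $|I|\ge\dd$.
\end{proof}

\section{Poole systems}

Fix a set $D\subseteq\cL$ of defaults. Its skeptical operation is
$\cC_D(X)=\bigcap_B\Cn(X,B)$, where $B$ ranges over the maximal subsets of $D$
consistent with $X$. If $X$ is inconsistent, this is $\cL$.

The \emph{profile} of a world $u$ is the set $\pi(u)=D\setminus u$ of defaults
that it violates. The map $\pi:W\to2^D$ is continuous for the product topology,
so the space $\Pi=\pi(W)$ of profiles is compact. We fix compatible metrics on
$W$ and $\Pi$. A world of $[X]$ includes one of the sets $B$ above iff its
profile is minimal under inclusion in $\pi([X])$. Hence $\cC_D$ is defined by a
preferential structure whose states are the worlds, with
\[
\mu(K)=\{u\in K : \pi(u)\text{ is minimal in }\pi(K)\}.
\]

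\begin{definition}
A \emph{tie} is a profile shared by two distinct worlds. For $H\subseteq\Pi$
and $p\in\Pi$, let $H^{>p}=\{r\in H: p\subsetneq r\}$. A set $H\subseteq\Pi$ is
\emph{tame} if it is closed and there is an open set $O$, with
$H\subseteq O\subseteq\Pi$, such that $H^{>p}$ is open in $H$ for every
$p\in O$.
\end{definition}

All our representations of $\cC_D$ come from strengthening the order on
profiles.

\begin{definition}
A \emph{refinement} is a partial order $\sqsubseteq$ on $\Pi$, with strict part
$\sqsubset$, such that
\begin{enumerate}
\item[(R1)] $p\subseteq q$ implies $p\sqsubseteq q$;
\item[(R2)] $\{q: p\sqsubset q\}$ is open for every $p$;
\item[(R3)] $\{p: p\sqsubseteq q\}$ is closed for every $q$.
\end{enumerate}
We let $\mu_\sqsubseteq(K)$ be the set of $u\in K$ whose profile is
$\sqsubseteq$-minimal in $\pi(K)$, and
$\cC_\sqsubseteq(X)=\Th(\mu_\sqsubseteq([X]))$.
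\end{definition}

\begin{lemma}\label{le:ref}
For every refinement, $\cC_\sqsubseteq$ is cumulative, preserves consistency
and has $\nu(\cC_\sqsubseteq)=1$. Suppose a nonempty family of refinements has
the following property: whenever $K$ is closed and a clopen set meets $\mu(K)$,
that set meets $\mu_\sqsubseteq(K)$ for some $\sqsubseteq$ in the family. Then
$\cC_D$ is the intersection of the corresponding operations $\cC_\sqsubseteq$.
\end{lemma}

\begin{proof}
Let $g(K)$ be the set of worlds $u$ such that no $p\in\pi(K)$ has
$p\sqsubset\pi(u)$. By (R2), $g$ is a sieve, and
$\mu_\sqsubseteq(K)=K\cap g(K)$. So $\nu(\cC_\sqsubseteq)=1$.

By (R3) and compactness, every nonempty $\sqsubseteq$-chain in $\pi(K)$ has a
lower bound in $\pi(K)$. By Zorn's lemma, every element of $\pi(K)$ is above a
$\sqsubseteq$-minimal one. It follows that $\mu_\sqsubseteq(K)\neq\emptyset$
when $K\ne\emptyset$, and that $\mu_\sqsubseteq(K')=\mu_\sqsubseteq(K)$ when
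$\mu_\sqsubseteq(K)\subseteq K'\subseteq K$. These give preservation of
consistency and cumulativity.

Finally, $\mu_\sqsubseteq(K)\subseteq\mu(K)$ by (R1). The hypothesis on the
family says that the union of these sets is dense in $\mu(K)$.
\end{proof}

Our first characterization concerns a single operator.

\begin{theorem}\label{th:one}
The following are equivalent:
\begin{enumerate}
\item $\nu(\cC_D)=1$;
\item $\cC_D$ is compact;
\item $\Pi$ is tame.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:pref} gives the equivalence of 1 and 2. If $\Pi$ is tame, then
inclusion is a refinement, and 1 follows from Lemma~\ref{le:ref}.

Suppose a single sieve $g$ satisfies~\eqref{eq:dense}, so that
$K\cap g(K)=f(K)$, and suppose $\Pi$ is not tame. There are profiles
$p\subsetneq q$ and $q_k\to q$ with $q_k\notin\Pi^{>p}$. Choose worlds $a$ and
$w_k$ with profiles $p$ and $q_k$. Passing to a subsequence, we may assume
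$w_k\to m$, and then $\pi(m)=q$. The closed set $g(\{a,m\})$ omits $m$, so it
omits some $w_k$. Hence $w_k\notin g(\{a,m,w_k\})$. But neither $p$ nor $q$ is
a proper subset of $q_k$, so $w_k\in\mu(\{a,m,w_k\})$, a contradiction.
\end{proof}

If $D$ is finite, then $\Pi$ is tame, and all the theorems of this section and
the next hold with inclusion as the only refinement. In their proofs, and in
the lemmas leading to them, we therefore assume that $D=\{d_0,d_1,\dots\}$ is
infinite. We identify $d_n$ with $n$, so that profiles are subsets of $\N$. For
$p\ne q$, let $\Delta(p,q)$ be the least number that lies in exactly one of
them.

\begin{theorem}\label{th:upper}
There is a family of at most $\dd$ refinements such that $\cC_D$ is the
intersection of their operations.
\end{theorem}

\begin{proof}
Let $h:\N\to\N$ be nondecreasing with $h(n)\ge n$. Put
\[
p\sqsubset_h q\quad\text{iff}\quad p\neq q\ \text{ and }\
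p\cap[0,h(\Delta(p,q))]\subseteq q.
\]
In particular, $p\sqsubset_h q$ implies $\Delta(p,q)\in q\setminus p$. Suppose
$p\sqsubset_h q\sqsubset_h r$. Then $\Delta(p,q)\in q$ and
$\Delta(q,r)\notin q$, so these numbers differ. Hence $p\ne r$, and
$n=\Delta(p,r)$ is the smaller of the two. As $h$ is nondecreasing,
$p\cap[0,h(n)]\subseteq q\cap[0,h(n)]\subseteq r$. Thus $\sqsubset_h$ is a
strict partial order. Condition (R1) is clear. For $p\ne q$, finitely many
coordinates of $p$ and $q$ decide whether $p\sqsubset_h q$, and this gives (R2)
and (R3).

Let $q$ be minimal in a closed set $M\subseteq\Pi$. For each $n$, the set
$\{p\in M: p\ne q,\ \Delta(p,q)=n\}$ is compact and contains no subset of $q$.
So there is a number $k(n)$ such that each of its members has an element of
$[0,k(n)]\setminus q$. If $h\ge k$ pointwise, then $q$ is
$\sqsubseteq_h$-minimal in $M$. There is a set of $\dd$ functions $h$ of the
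required kind that bounds every $k$. Apply Lemma~\ref{le:ref} to their
refinements.
\end{proof}

\section{Countable representations}

We now find out when countably many refinements suffice. A
\emph{stratification} is a continuous map $t:\Pi\to\{0,1,2\}$ such that
$p\subseteq q$ implies $t(p)\le t(q)$. There are only countably many of them,
since $\Pi$ has countably many clopen sets.

\begin{lemma}\label{le:strat}
Let $q$ be minimal in a closed set $M\subseteq\Pi$, and let $O$ be a
neighbourhood of $q$. There is a stratification $t$ such that $t(q)=1$,
$t^{-1}(1)\subseteq O$, and $t\ge1$ on $M$.
\end{lemma}

\begin{proof}
Choose $n$ so that $N=\{p\in\Pi: p\cap[0,n]=q\cap[0,n]\}$ is included in $O$.
The compact set $M\setminus N$ contains no subset of $q$. So some finite
$F\subseteq\N\setminus q$ meets all its members. Enlarge $F$ to include
$[0,n]\setminus q$. Put $t(p)=2$ if $p$ meets $F$. If $p$ misses $F$, put
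$t(p)=1$ when $p\in N$ and $t(p)=0$ otherwise.

Only monotonicity needs checking. Let $p\subseteq p'$. If $t(p)=2$, then
$t(p')=2$. If $t(p)=1$ and $p'$ misses $F$, then
$q\cap[0,n]\subseteq p'\cap[0,n]\subseteq q$, so $t(p')=1$.
\end{proof}

\begin{lemma}\label{le:protect}
Let $t$ be a stratification, and let $H\subseteq t^{-1}(1)$ be closed, possibly
empty. Suppose $H^{>p}$ is open in $H$ whenever $t(p)=1$. Then there is a
refinement $\sqsubseteq$ such that
\begin{enumerate}
\item $t(p)<t(q)$ implies $p\sqsubset q$;
\item if $q\in H$, $t(p)\ge1$ and $p\sqsubseteq q$, then $p\subseteq q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p<_\lex q$ if $p\neq q$ and $\Delta(p,q)\in q$. This is a linear order
that extends proper inclusion, and it is open in $\Pi\times\Pi$. Put
$H(q)=\{r\in H: q\subseteq r\}$ if $t(q)=1$, and $H(q)=\emptyset$ otherwise.
Define $p\sqsubseteq q$ to mean that either $t(p)<t(q)$, or
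\[
t(p)=t(q),\qquad p\le_\lex q\qquad\text{and}\qquad H(q)\subseteq H(p).
\]
This is a partial order with (R1) and property 1. Property 2 holds because
$q\in H(q)$ for $q\in H$. For fixed $q$, and for $p$ with $t(p)=t(q)$, the
condition $H(q)\subseteq H(p)$ says that $p\subseteq r$ for all $r\in H(q)$.
This is a closed condition on $p$, and (R3) follows.

Condition (R2) is clear when $t(p)\ne1$. Let $t(p)=1$. By hypothesis
$H\setminus H^{>p}$ is compact. So
\[
J=\{q\in\Pi: q\subseteq r\text{ for some }r\in H\setminus H^{>p}\}
\]
is a projection of a compact set, and is closed. Suppose $t(q)=1$ and
$p<_\lex q$. Then no superset of $q$ equals $p$, and therefore
$H(q)\subseteq H(p)$ iff $q\notin J$. Consequently
\[
\{q: p\sqsubset q\}=t^{-1}(2)\cup\{q: t(q)=1,\ p<_\lex q,\ q\notin J\},
\]
which is open.
\end{proof}

The second characterization shows that any representation with fewer than $\dd$
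operators can be replaced by a countable one with well-behaved components.

\begin{theorem}\label{th:count}
The following are equivalent:
\begin{enumerate}
\item $\nu(\cC_D)<\dd$;
\item the set of ties is covered by countably many tame sets;
\item $\cC_D$ is the intersection of the operations of countably many
refinements.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\dd$ is uncountable, 3 implies 1 by Lemma~\ref{le:ref}.

\emph{2 implies 3.} Let tame sets $H_1,H_2,\dots$, with open sets
$O_1,O_2,\dots$ as in the definition, cover the ties. Put $H_0=\emptyset$ and
$O_0=\Pi$. For every $j$ and every stratification $t$ with
$t^{-1}(1)\subseteq O_j$, let $\sqsubseteq_{t,j}$ be the refinement that
Lemma~\ref{le:protect} gives for $t$ and $H_j\cap t^{-1}(1)$. We check the
hypothesis of Lemma~\ref{le:ref} for this countable family. Let $K$ be closed,
$V$ clopen and $u\in\mu(K)\cap V$. Put $q=\pi(u)$ and $M=\pi(K)$.

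Suppose $q$ is a tie, say $q\in H_j$. Take $t$ from Lemma~\ref{le:strat} with
$O=O_j$. If $p\in M$ and $p\sqsubseteq_{t,j}q$, then $p\subseteq q$ by
Lemma~\ref{le:protect}, and so $p=q$. Thus $u\in\mu_{\sqsubseteq_{t,j}}(K)$.

Suppose $q$ is not a tie. Then $O=\Pi\setminus\pi(W\setminus V)$ is a
neighbourhood of $q$. Take $t$ from Lemma~\ref{le:strat} for this $O$. The
least value of $t$ on $M$ is $1$, so all $\sqsubseteq_{t,0}$-minimal elements
of $M$ lie in $t^{-1}(1)\subseteq O$. Hence the nonempty set
$\mu_{\sqsubseteq_{t,0}}(K)$ is included in $V$.

\emph{1 implies 2.} Assume that 2 fails. We construct the objects of
Lemma~\ref{le:tree}, beginning with $V$.

For $Q\subseteq\Pi$, define \emph{$Q$-tame} like tame, but require $H^{>p}$ to
be open in $H$ only for $p\in O\cap Q$. Call a set \emph{$Q$-small} if
countably many $Q$-tame sets cover it. If $Q\cup Q'=\Pi$, then the intersection
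of a $Q$-tame set and a $Q'$-tame set is tame. The set of ties is the union of
the countably many sets $\pi(V)\cap\pi(W\setminus V)$ with $V$ clopen. If
$\pi(V)$ were $\pi(W\setminus V)$-small for every clopen $V$, we could apply
this to $V$ and to its complement, intersect the two covers, and obtain 2. So
we may fix a clopen $V$ such that $\pi(V)$ is not $Q$-small, where
$Q=\pi(W\setminus V)$.

Remove from $V$ all clopen sets $U\subseteq V$ for which $\pi(U)$ is $Q$-small,
and call the remainder $Z$. Only countably many sets were removed, so
$\pi(V\setminus Z)$ is $Q$-small. Hence the closed set $Z$ is nonempty.
Moreover, if a clopen $U\subseteq V$ meets $Z$, then the closed set
$H=\pi(U\cap Z)$ is not $Q$-tame, since otherwise $\pi(U)$ would be $Q$-small.

Given such a $U$ and $\varepsilon>0$, there is therefore a world $a\notin V$
such that $\pi(a)$ is within $\varepsilon$ of $H$ and $H^{>\pi(a)}$ is not open
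in $H$. Choose $w_k\in U\cap Z$ whose profiles lie outside $H^{>\pi(a)}$ and
converge to a point of it. Passing to a subsequence, we may assume that
$w_k\to m\in U$ and that $\pi(w_k)\ne\pi(a)$ for all $k$. Then
\[
\pi(a)\subsetneq\pi(m),\qquad \pi(a)\nsubseteq\pi(w_k)\ \text{ for all }k.
\]
The second condition is open in $w_k$. So there are clopen sets $U^k$, with
$w_k\in U^k\subseteq U$ and of diameter below $2^{-k}\varepsilon$, such that
$\pi(a)\nsubseteq\pi(w)$ for all $w\in U^k$. Each $U^k$ meets $Z$.

Start with $U_{\emptyset}=V$. Given $U_s$, with $s$ of length $n$, carry out
this construction for $U=U_s$ and $\varepsilon=2^{-n}$. Call the results $a_s$,
$m_s$ and $U_{sk}$. For each $\xi$, the sets $U_{\xi|n}$ shrink to a point
$z_\xi$. Let $K_\xi$ be the closure of $\{a_{\xi|n},m_{\xi|n}:n\in\N\}$.
Conditions (a) and (b) of Lemma~\ref{le:tree} hold by construction.

For (c), observe that $m_{\xi|n}\to z_\xi$ and $\pi(a_{\xi|n})\to\pi(z_\xi)$.
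So $K_\xi\cap V$ consists of $z_\xi$ and the $m_{\xi|n}$, and every world of
$K_\xi\setminus V$ either is some $a_{\xi|n}$ or has profile $\pi(z_\xi)$. No
$m_{\xi|n}$ is in $\mu(K_\xi)$. Since $z_\xi\in U_{\xi|(n+1)}$, we have
$\pi(a_{\xi|n})\nsubseteq\pi(z_\xi)$, and hence also
$\pi(m_{\xi|n})\nsubseteq\pi(z_\xi)$. Thus $\mu(K_\xi)\cap V=\{z_\xi\}$. As $V$
is clopen, $f(K_\xi)\cap V=\{z_\xi\}$ too. Lemma~\ref{le:tree} now gives
$\nu(\cC_D)\ge\dd$.
\end{proof}

\begin{theorem}[Trichotomy]\label{th:main}
Let $D$ be any set of defaults in a countable classical language.
\begin{enumerate}
\item If $\Pi$ is tame, then $\nu(\cC_D)=1$.
\item If $\Pi$ is not tame, but countably many tame sets cover the ties, then
$\nu(\cC_D)=\aleph_0$.
\item In all other cases, $\nu(\cC_D)=\dd$.
\end{enumerate}
In each case, some representation of size $\nu(\cC_D)$ has components that are
all cumulative and preserve consistency.
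\end{theorem}

\begin{proof}
Case 1 is Theorem~\ref{th:one}. In the other cases $\nu(\cC_D)$ is infinite, by
Theorems~\ref{th:pref} and~\ref{th:one}. Theorem~\ref{th:count} then gives case
2 and the lower bound in case 3, and Theorem~\ref{th:upper} gives the upper
bound. All three upper bounds were obtained from refinements, so the last claim
follows from Lemma~\ref{le:ref}.
\end{proof}

For an example, take a first-order language with constants $c_0,c_1,\dots$, and
let $d_n$ be $\mathit{bird}(c_n)\to\mathit{fly}(c_n)$. Every $p\subseteq\N$ is
a tie: let the $c_n$ be distinct birds that fly just when $n\notin p$, and
either add an element that is not a bird or add nothing. If countably many tame
sets covered $\Pi=2^{\N}$, one of them, $H$, would have an interior point, by
Baire's theorem. Then for some cofinite $q$ and some $n\in q$, the set $H$
would contain $q$ and all $q\setminus\{k\}$ with $k\ge n$. These converge to
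$q$, and show that $H^{>q\setminus\{n\}}$ is not open in $H$. So ``birds fly''
needs exactly $\dd$ antitonic operators.

The trichotomy cannot be proved for all preferential structures. Take the
propositional calculus on $\aleph_0$ atoms. Let $G\subseteq W$ have size
$\aleph_1$ and include no uncountable closed set; a subset of a Bernstein set
will do. Put $\cC(X)=\Th([X]\cap G)$. The constant sieves $\{u\}$, $u\in G$,
show that $\nu(\cC)\le\aleph_1$. Suppose $g_0,g_1,\dots$
satisfy~\eqref{eq:dense}. Let $G_n$ be the set of worlds $u$ that lie in
$g_n(\{m\})$ for every $m\notin G$ within $2^{-n}$ of $u$. For $m\notin G$, the
closed set $g_n(\{m\})$ omits $m$. So the closure of $G_n$ is included in $G$,
and $G_n$ is countable. Choose $u\in G$ outside all $G_n$, and choose
$m_n\notin G$ within $2^{-n}$ of $u$ with $u\notin g_n(\{m_n\})$. The closed
set $K=\{u,m_0,m_1,\dots\}$ has $f(K)=\{u\}$, yet no $g_n(K)$ contains $u$.
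Hence $\nu(\cC)=\aleph_1$, which is consistently smaller than $\dd$.

\section{Circumscription}\label{sec:circ}

We consider parallel circumscription with fixed and varying
symbols~\cite{McCarthy,Lifschitz}. Here $\Cn$ is pure logical consequence,
without a background theory. The conclusion of~\cite{KL} describes
circumscription as deductive. For infinite sets of premises this can fail, as
it can for other preferential models~\cite{Sch92}. We shall use the following
test. Deductivity implies $K'\cap f(K)\subseteq f(K')$ for closed sets
$K'\subseteq K$. So it fails whenever there are a closed $K$ and worlds $a,m$
with
\begin{equation}\label{eq:test}
a,m\in K,\qquad m\in f(K),\qquad m\notin f(\{a,m\}).
\end{equation}

In the propositional case, a \emph{policy} declares each of the countably many
atoms minimized, fixed or varying. Its operation is $\cC_D$, where $D$ consists
of $\neg b$ for each minimized atom $b$, and of both $b$ and $\neg b$ for each
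fixed atom $b$.

\begin{theorem}\label{th:prop}
Let $\cC$ be the operation of a propositional policy.
\begin{enumerate}
\item If no atom is minimized, or all but finitely many atoms vary, then
$\nu(\cC)=1$.
\item If infinitely many atoms are minimized and some atom varies, then
$\nu(\cC)=\dd$.
\item In all other cases, $\nu(\cC)=\aleph_0$.
\end{enumerate}
The operation is compact and deductive in case 1, and is neither in cases 2
and~3.
\end{theorem}

\begin{proof}
In case 1, either no profile is properly included in another, or $\Pi$ is
finite. So $\Pi$ is tame, and Theorem~\ref{th:one} and Lemma~\ref{le:KL} apply.

Outside case 1, choose distinct atoms $b,b_0,b_1,\dots$ such that $b$ is
minimized and no $b_k$ varies. Let $m$ be any world that makes them all true.
Obtain $a$ from $m$ by making $b$ false, and $w_k$ from $m$ by making $b_k$
false. Then $w_k\to m$, so $K=\{a,m,w_0,w_1,\dots\}$ is closed. The world $w_k$
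is the only one in $K$ that satisfies the default $\neg b_k$, so
$w_k\in\mu(K)$. Since $\pi(a)\subsetneq\pi(m)$, we have~\eqref{eq:test}. Thus
$\cC$ is not deductive. By Lemma~\ref{le:KL} and Theorem~\ref{th:pref}, it is
not compact and $\nu(\cC)$ is infinite.

If no atom varies, there are no ties. If finitely many atoms are minimized,
each assignment to them determines a clopen set $H$ of pairwise incomparable
profiles, which is tame with $O=H$. This settles case 3.

In case 2 every profile is a tie. If countably many tame sets covered $\Pi$,
one of them, $H$, would have an interior point. It would contain the profiles
of all worlds that extend some finite assignment. Choose $b$ and the $b_k$
outside the domain of this assignment, and let $m$ extend it. The profiles of
$a$, $m$ and the $w_k$ are then in $H$, and $H^{>\pi(a)}$ is not open in $H$, a
contradiction. Theorem~\ref{th:main} gives $\nu(\cC)=\dd$.
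\end{proof}

When $W$ is finite, ties can be removed without changing the operation. For
each world $u$, use a default that holds exactly at $u$ and at the worlds
strictly below it. In infinite languages even new vocabulary may not help.

\begin{corollary}
Let $\cC$ be as in case 2 of Theorem~\ref{th:prop}. Let $(\cL',\Cn')$ be a
countable classical conservative extension of $(\cL,\Cn)$, and let
$D'\subseteq\cL'$ have no ties. Then $\cC(X)\neq\cC_{D'}(X)\cap\cL$ for some
$X\subseteq\cL$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, a countable family $(\cS'_i)$ represents $\cC_{D'}$.
For $X\subseteq\cL$ put $\cS_i(X)=\Cn'(\cS'_i(X))\cap\cL$. These operators are
antitonic. By the compactness of $\Cn'$ and the deduction theorem,
$\Cn(X,\cS_i(X))=\Cn'(X,\cS'_i(X))\cap\cL$. So they represent
$X\mapsto\cC_{D'}(X)\cap\cL$, whereas $\nu(\cC)$ is uncountable.
\end{proof}

We turn to the sentences of first-order logic with equality, over a countable
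signature. A policy declares each predicate minimized, fixed or varying, and
each function symbol or constant fixed or varying. Write $\fB\prec\fA$ if the
two structures have the same domain and agree on the fixed symbols, and each
minimized predicate of $\fB$ is included in that of $\fA$, at least one
properly. Labelling each structure by its complete theory gives a preferential
structure. It defines an operation $\cC_{\mathrm{all}}$. (A proper class of
states does no harm in Theorem~\ref{th:pref}, since the sieves form a set.)
Using only countable structures, finite ones included, gives
$\cC_{\mathrm{ctbl}}$. Models of the same theory may behave differently here,
so we argue directly instead of applying Theorem~\ref{th:main}.

\begin{theorem}\label{th:fo}
Consider a first-order policy that minimizes at least one predicate.
\begin{enumerate}
\item Neither $\cC_{\mathrm{all}}$ nor $\cC_{\mathrm{ctbl}}$ is compact or
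deductive, and $\aleph_0\le\nu(\cC_{\mathrm{ctbl}})\le\dd$.
\item Suppose the signature consists of finitely many predicates of positive
arity. If all minimized and fixed predicates are unary, then
$\nu(\cC_{\mathrm{ctbl}})=\aleph_0$. Otherwise $\nu(\cC_{\mathrm{ctbl}})=\dd$
and $\nu(\cC_{\mathrm{all}})\ge\dd$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Failure of deductivity.} Let $R$ be minimized. Consider the structures in
which $R$ holds of all tuples, the other predicates are empty, and all function
symbols and constants take one common constant value. Up to isomorphism there
is one of each size. Let $w_n$ be the theory of the one of size $n\ge1$. The
infinite ones have a common theory $m$, by Vaught's test. Any finitely many of
their axioms belong to $w_n$ for large $n$, so $w_n\to m$. Emptying $R$ turns
every model of $m$ into a smaller structure, and all these have a common theory
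$a$. Thus $m\notin f(\{a,m\})$. In $K=\{a,m,w_1,w_2,\dots\}$, the finite
structures are minimal, since their sizes determine them up to isomorphism.
So~\eqref{eq:test} holds for both operations. By Lemma~\ref{le:KL} and
Theorem~\ref{th:pref}, neither is compact and both have infinite $\nu$.

\emph{The upper bound.} Let $\Gamma\subseteq W\times2^{\cL}$ be the set of
pairs $(u,Y)$ such that some countable model of $u$ is a minimal model of $Y$.
Code countable structures on $\N$ and its finite initial segments. Satisfaction
and $\prec$ are Borel, so $\Gamma$ is the projection of a coanalytic set. By
Sierpi\'nski's theorem, such a set is a union of $\aleph_1$ Borel sets, and
every nonempty Borel set is a continuous image of $\N^{\N}$
(see~\cite{Kechris} for both facts). The space $\N^{\N}$ is a union of $\dd$
compact sets of the form $\{\xi:\xi\le h\}$. Hence $\Gamma$ is a union of $\dd$
compact sets $\Gamma_i$. Put
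\[
g_i(K)=\{u:(u,Y)\in\Gamma_i\text{ for some }Y\subseteq\Th(K)\}.
\]
This is a projection of a compact set, and it shrinks as $K$ grows, so $g_i$ is
a sieve. A model of $\Th(K)$ that is minimal for a subset of $\Th(K)$ is
minimal for $\Th(K)$. Therefore $\bigcup_i(K\cap g_i(K))=\mu(K)$, and
$\nu(\cC_{\mathrm{ctbl}})\le\dd$.

\emph{The unary case.} Countable structures for the finitely many minimized and
fixed predicates fall into countably many isomorphism types $\tau$. Each type
is described by the sentences that give the sizes of the Boolean combinations
of these predicates. Let $W_\tau$ be the closed set of worlds that contain
those sentences. The sets $W_\tau$ partition $W$. Write $\tau'\prec\tau$ if a
structure of type $\tau$ has one of type $\tau'$ below it; $\tau'=\tau$ is
allowed. Let $\fA$ be countable with theory in $W_\tau$, and let
$v\in W_{\tau'}$. Then $\fA$ has a model of $v$ below it iff $\tau'\prec\tau$.
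Indeed, if $\tau'\prec\tau$, take a countable model of $v$ and transport its
varying predicates along an isomorphism of reducts. Put $g_\tau(K)=W_\tau$ if
$K$ misses all $W_{\tau'}$ with $\tau'\prec\tau$, and $g_\tau(K)=\emptyset$
otherwise. These countably many sieves satisfy
$\bigcup_\tau(K\cap g_\tau(K))=\mu(K)$.

\emph{The remaining case.} We apply Lemma~\ref{le:tree} to both operations at
once. Let $E$ be a minimized or fixed predicate of arity at least two. Code an
undirected graph by letting $E$ hold exactly of the tuples $(y,y',\dots,y')$
with $y$ adjacent to $y'$.
\begin{itemize}
\item If $E$ is minimized, leave the other predicates empty. Call a vertex
\emph{sound} if it has exactly two neighbours. To \emph{damage} a cycle is to
delete its edges.
\item If $E$ is fixed, choose a minimized $R$, let it hold exactly of the
tuples $(y,\dots,y)$, and leave the other predicates empty. Call $y$
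\emph{sound} if $R(y,\dots,y)$. To \emph{damage} a cycle is to delete from $R$
the tuples of its vertices.
\end{itemize}
Let $V$ be the clopen set of worlds saying that every vertex is sound.

Fix an injection $\ell$ from finite sequences into the even numbers $\ge4$. For
a finite or infinite sequence $\eta$, let $\Lambda(\eta)$ consist of the odd
numbers $\ge3$ and the numbers $\ell(s)$ for all finite initial segments $s$ of
$\eta$, proper or not. Let $\fM_\eta$ code the disjoint union of cycles, one of
each length in $\Lambda(\eta)$. Obtain $\fA_s$ from $\fM_s$ by damaging the
cycle of length $\ell(s)$. Let $m_s$, $a_s$ and $z_\xi$ be the theories of
$\fM_s$, $\fA_s$ and $\fM_\xi$. Let $K_\xi$ be the closure of
$\{a_{\xi|n},m_{\xi|n}:n\in\N\}$.

Every model of $m_s$ has a unique cycle of length $\ell(s)$. Damaging it is a
first-order definable change, so it produces a smaller model of $a_s$. This
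proves (a).

Consider the sentences that describe the coding, say that every vertex has two
neighbours, and give for each $j$ the number of cycles of length $j$ in
$\fM_\eta$. Their models consist of the cycles of $\fM_\eta$ and any number of
two-way infinite paths. These sentences have no finite model and are
$\aleph_1$-categorical, so they axiomatize the theory of $\fM_\eta$. That
theory therefore depends continuously on $\Lambda(\eta)\in2^{\N}$. If $\xi$
extends $sk$, then $\Lambda(\xi)$ differs from $\Lambda(s)$ only by values of
$\ell$ on extensions of $sk$. The least such value tends to infinity with $k$,
since $\ell$ is injective. This proves (b). Continuity also gives
$m_{\xi|n}\to z_\xi$.

So $K_\xi\cap V$ consists of $z_\xi$ and the $m_{\xi|n}$, and the latter are
not in $\mu(K_\xi)$. For (c) it remains to show that $\fM_\xi$ is minimal in
$K_\xi$. Suppose $\fB\prec\fM_\xi$ has its theory $v$ in $K_\xi$. All worlds of
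$K_\xi$ say that $E$ codes an undirected graph, so $\fB$ codes a subgraph of
the graph of $\fM_\xi$. In both codings, some vertex is unsound in $\fB$. Hence
$v\notin V$, and $v$ is in the closure of the $a_{\xi|n}$.

Let $j$ be the length of the cycle of $\fM_\xi$ through that vertex. It is the
only cycle of this length, so $\fB$ has no cycle of length $j$ with all
vertices sound. All but finitely many $\fA_{\xi|n}$ do have one. Therefore
$v=a_{\xi|n}$ for some $n$. But then $\fB$ has finitely many unsound vertices,
and all but finitely many cycles of $\fM_\xi$ survive in $\fB$. One of these
has its length in the infinite set $\Lambda(\xi)\setminus\Lambda(\xi|n)$, which
$a_{\xi|n}$ forbids. This proves (c), and Lemma~\ref{le:tree} gives the lower
bound $\dd$.
\end{proof}

\section{Conclusion and open problems}

The question of Kaluzhny and Lehmann now has a complete answer for parallel
circumscription in countable languages without a background theory.
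Propositional circumscription is compact only when nothing is minimized or
almost everything varies. With equality and at least one minimized predicate,
first-order circumscription is never compact. For propositional circumscription
modulo a background theory, and for every other countable Poole system without
constraints or priorities, Theorem~\ref{th:main} gives the criterion and the
exact number of operators needed. Antitonic representations survive the passage
to infinitely many defaults if countably many operators are allowed and the
ties are covered by countably many tame sets. Otherwise exactly $\dd$ operators
are required, even if they are allowed to be arbitrary.

We leave three questions open. Does the trichotomy hold for prioritized
defaults? Our proof uses the fact that inclusion of profiles is a closed
relation, and prioritized orders need not be closed. What is the exact value of
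$\nu(\cC_{\mathrm{all}})$? For this operation Theorem~\ref{th:fo} gives only
lower bounds. Finally, which values occur for Poole systems in uncountable
languages? Our refinements depend on listing the defaults in a sequence of
length $\omega$.

\end{document}
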